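# A Dehn Invariant for Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knuth and Skilling derive the Kullback–Leibler divergence $H$ by requiring a variational potential to reproduce the direct-product rule, and they infer that measures admit no distance. Their potential is a differentiable sum over atoms. We ask what the requirement determines when the only other assumption is that subdividing an atom changes nothing. For strictly positive distributions on finite sets we give the complete answer. Besides $H$ there is an arithmetic invariant, the Kähler differential $J(p\mid q)=\sum_i p_i\,dq_i/q_i$, and there is nothing else. One pair of distributions can be converted into an inequivalent pair by subdivision, merging and decorrelation exactly when $J$ is unchanged and $H$ decreases. The two axioms therefore force the Kullback–Leibler ranking, up to ties, when the source has algebraic entries, yet for almost every source they permit any ranking. They also force every symmetric potential to take a single value on all pairs of distinct distributions. No continuity, additivity or data-processing inequality is assumed.

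## 1. Introduction

A uniqueness theorem is best understood by removing its auxiliary assumptions and seeing what else survives.

Knuth and Skilling [1] select their divergence by an elementary test. When two independent factors are constrained separately, the potential being minimized must return the direct product. They apply the test to a differentiable sum over atoms and obtain the $p\log p$ form. Because this form is asymmetric, they conclude that no distance between measures is consistent with their foundation.

A distance, however, need not be a sum over atoms, and it need not be differentiable. This suggests two questions. Which potentials pass the direct-product test when no form is prescribed? Is any of them a distance?

We answer both for strictly positive distributions on finite sets. In place of additivity and differentiability we make one assumption, that the potential is unaffected by subdividing atoms. The first answer resembles the solution of Hilbert's third problem, where volume has to be supplemented by Dehn's invariant and the two together suffice [2,3]. Here information has to be supplemented by an arithmetic invariant, and again the two together suffice. The second answer is that only the discrete metric passes.

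Section 2 introduces the two quantities and discusses earlier work. Section 3 describes the symmetries, and Section 4 turns them into axioms. Section 5 determines which conversions the symmetries allow. Section 6 classifies the potentials, and Section 7 treats distance. The three constructions on which these results depend are proved in the appendices.

## 2. Setting the Scene

Fix a subfield $\mathbb F$ of the reals. The principal case is $\mathbb F=\mathbb R$. Taking $\mathbb F=\mathbb Q$ keeps every construction within finite counting.

A ***pair*** $\pi=(p\mid q)$ consists of a ***destination*** $p$ and a ***source*** $q$. Both are probability vectors on the same finite set of atoms, with strictly positive entries in $\mathbb F$. The pair is ***null*** if $p=q$. Its ***reverse*** is $\pi^*=(q\mid p)$, and the ***direct product*** of two pairs is $\pi\times\pi'=(p\times p'\mid q\times q')$.

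We regard the ratio $L_i=p_i/q_i$ as a random variable under the source. It is positive with mean 1. Every positive, finitely supported law with mean 1, and with values and weights in $\mathbb F$, arises in this way. The information is

$$H(\pi)=\sum_i p_i\log\frac{p_i}{q_i}=\mathbb E[L\log L].$$

It is positive unless $\pi$ is null.

### 2.1 The Algebraic Perspective

Let $\Omega$ be the space of ***Kähler differentials*** of $\mathbb F$ over $\mathbb Q$. This is the $\mathbb F$-vector space generated by symbols $dx$, for $x\in\mathbb F$, subject only to

$$d(x+y)=dx+dy,\qquad d(xy)=x\,dy+y\,dx .$$

The symbols are purely algebraic, and no limit is involved. We use two standard facts [4, Chapter 16].

**(K1)** The span of $dx_1,\dots,dx_n$ has dimension equal to the transcendence degree of $\mathbb Q(x_1,\dots,x_n)$. The linear relations among these symbols are spanned by the gradients at $x$ of the rational polynomials that vanish at $x$. In particular, $dx=0$ exactly when $x$ is algebraic.

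**(K2)** Let $I$ be the kernel of the multiplication map $\mathbb F\otimes_{\mathbb Q}\mathbb F\to\mathbb F$, and put $\Delta x=1\otimes x-x\otimes1$. Then $c\,dx\mapsto(c\otimes1)\Delta x$ is an isomorphism from $\Omega$ onto $I/I^2$.

We define the ***Dehn invariant*** of a pair by

$$\boxed{\;J(p\mid q)=\sum_i p_i\,\frac{dq_i}{q_i}\ \in\ \Omega\;}\tag{1}$$

Applying $d$ to $\sum q_iL_i=1$ and to $\sum q_i=1$ gives

$$J(\pi)=-\mathbb E[dL],\qquad J(\pi^*)=\mathbb E[dL/L].\tag{2}$$

Since $dx/x$ turns products into sums, $J$ adds over direct products, as $H$ does.

### 2.2 Commentary

The derivations of Shore and Johnson [5] and Csiszár [6] include a locality axiom, which leads to a sum over atoms. So does the recent order-theoretic treatment of Trésor, van de Laar and de Vries [7]. We make no such assumption.

The closest characterization known to us is that of Wilming, Gallego and Eisert [8], which builds on Matsumoto [9]. It obtains quantum relative entropy from continuity, data processing, additivity over products, and an inequality corresponding to our Axiom 2. In the strictly positive classical setting we drop the first and third of these, and keep only the subdivision case of the second. The invariant $J$ is what this weakening reveals.

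Relative entropy is also known to govern conversions by stochastic maps when an auxiliary system, called a catalyst, is supplied and may become correlated [10–12]. Our conversions have no catalyst and cannot discard anything. Appendix B adapts two devices from that literature: the test-and-prepare channel [9,13] and the register of stored copies [12,14].

Irregular solutions built from derivations are familiar in the functional equations of information theory [15,16]. Kähler differentials also occur in the algebra of scissors congruence and in its relation to the entropy equation [3,17]. Formula (1) is the usual inaccuracy, up to sign, with $dq/q$ in place of $\log q$. Our contribution is to show that it is the only obstruction to conversion, and to draw the consequences.

## 3. Symmetries

An atom can be described in more detail without adding information. For $\theta\in\mathbb F\cap(0,1)$, ***subdivision*** is the replacement

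$$(p_i,q_i)\ \longmapsto\ (\theta p_i,\theta q_i),\ \big((1-\theta)p_i,(1-\theta)q_i\big).\tag{Symmetry 1}$$

Its inverse merges two atoms of equal ratio. Pairs related by subdividing, merging and relabelling are ***equivalent***, written $\pi\cong\pi'$. Merging as far as possible shows that two pairs are equivalent exactly when their ratios have the same law. Invariance of this kind goes back to Čencov [18].

Now let the atoms form a table, with a source that is a direct product. ***Decorrelation*** replaces the destination by the product of its margins:

$$(p_{XY}\mid q_X\times q_Y)\ \longmapsto\ (p_X\times p_Y\mid q_X\times q_Y).\tag{Symmetry 2}$$

In terms of the ratio, $X$ and $Y$ are independent under the source, and $L$ is replaced by $\mathbb E[L\mid X]\,\mathbb E[L\mid Y]$.

We write $\pi\to\pi'$ if a finite chain of equivalences and decorrelations leads from $\pi$ to $\pi'$. A fixed extra factor can be absorbed into $Y$, so

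$$\pi\to\pi'\quad\Longrightarrow\quad\pi\times\rho\to\pi'\times\rho.\tag{3}$$

## 4. Axioms

A ***potential*** $D$ assigns a real number to every pair. It is ***admissible*** if

$$\pi\cong\pi'\ \Longrightarrow\ D(\pi)=D(\pi')\tag{Axiom 1}$$

and

$$D(p_X\times p_Y\mid q_X\times q_Y)\ \le\ D(p_{XY}\mid q_X\times q_Y).\tag{Axiom 2}$$

Axiom 2 is the direct-product requirement of [1, Section 6], for constraints that fix both margins. It says that the product is a minimizer. An admissible potential is ***strict*** if the product is always the only minimizer.

Both axioms concern order alone, so they survive any increasing regrade of $D$. Together they say that $\pi\to\pi'$ implies $D(\pi)\ge D(\pi')$.

## 5. Conversion

### 5.1 Arbitrary Pairs

**Theorem 1.** *For any two pairs,*

$$\boxed{\;\pi\to\pi'\quad\Longleftrightarrow\quad\pi\cong\pi'\ \text{ or }\ \big[\,J(\pi)=J(\pi')\ \text{ and }\ H(\pi)>H(\pi')\,\big]\;}$$

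**Proof.** By (2), both $H$ and $J$ depend only on the law of the ratio. For a product source,

$$J(p_{XY}\mid q_X\times q_Y)=J(p_X\mid q_X)+J(p_Y\mid q_Y).$$

The right side involves only the margins, so decorrelation conserves $J$. It lowers $H$ by the mutual information $H(p_{XY}\mid p_X\times p_Y)$, which is positive unless the decorrelation changes nothing. This proves necessity.

Suppose now that $J(\pi)=J(\pi')$ and $H(\pi)>H(\pi')$. The transfer theorem (Appendix B) gives $\pi\to\pi'\times\rho$ for some pair $\rho$. Conservation and additivity of $J$ give $J(\rho)=0$. By the erasure theorem (Appendix A), $\rho$ converts to a null pair. Then (3) gives $\pi'\times\rho\to\pi'$. ∎

### 5.2 Two Atoms

Arithmetic already matters in the smallest case. Take $\mathbb F=\mathbb R$, a source $(\theta,1-\theta)$, and any destination different from it. Then $J=(L_1-L_2)\,d\theta$. Appendix A gives the least number of decorrelations that convert this pair to a null pair.

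| Source weight $\theta$ | Example | Decorrelations needed |
|---|---|---|
| rational | $1/3$ | one |
| algebraic and irrational | $1/\sqrt2$ | two |
| transcendental | $1/e$ | no finite number suffices |

## 6. Variation

**Theorem 2.** *A potential is admissible if and only if it obeys Axiom 1 and*

$$J(\pi)=J(\pi')\ \text{ and }\ H(\pi)>H(\pi')\quad\Longrightarrow\quad D(\pi)\ge D(\pi').\tag{4}$$

*It is strict if and only if, in addition, the last inequality is always strict.*

**Proof.** A decorrelation that changes the destination conserves $J$ and lowers $H$, so (4) implies Axiom 2. The converse is Theorem 1. A chain that lowers $H$ contains at least one such decorrelation, which gives the strict version. ∎

Fix a value of $J$. The ranges of $D$ on the different levels of $H$ are then ordered, so at most countably many of them contain more than one point. Apart from the breaking of ties on those levels,

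$$D=\Theta_J(H),$$

where each $\Theta_J$ is a nondecreasing regrade. The regrades for different values of $J$ can be chosen independently.

### 6.1 A Fixed Source

In a variational problem the source is given and only the destination varies. The force of the axioms then depends on a transcendence degree.

**Corollary 3.** *Let the source $q$ have $N\ge2$ atoms, and let $\mathbb Q(q_1,\dots,q_N)$ have transcendence degree $t$. The level sets of $J(\,\cdot\mid q)$ are parallel affine slices of the simplex, of dimension $N-1-t$ over $\mathbb F$.*

1. *If $t=0$, then $H(p\mid q)>H(p'\mid q)$ implies $D(p\mid q)\ge D(p'\mid q)$ for every admissible $D$.*
2. *If $t=N-1$, then every real function of $p$ equals $D(\,\cdot\mid q)$ for some strict admissible $D$.*

*When $\mathbb F=\mathbb R$, the second case holds for Lebesgue-almost every source.*

**Proof.** By (K1), the linear map $v\mapsto\sum v_i\,dq_i/q_i$ has rank $t$. It annihilates $q$, so it still has rank $t$ on the complementary hyperplane $\sum v_i=0$. This gives the dimension. If $t=0$, then $J$ vanishes and (4) applies.

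If $t=N-1$, then $J(p\mid q)$ determines $p$. Given a function $f$, define $a(J(p\mid q))=f(p)-H(p\mid q)$, and put $a=0$ elsewhere on $\Omega$. Then $D=H+a(J)$ is strict and admissible, and it restricts to $f$. Finally, $t<N-1$ places $(q_1,\dots,q_{N-1})$ on one of countably many algebraic hypersurfaces. ∎

Neither positivity nor measurability restores uniqueness. For $\mathbb F=\mathbb R$, consider

$$D=\begin{cases}H&\text{if }J=0,\\ 2H&\text{if }J\ne0.\end{cases}$$

This potential is strict and admissible, and it is positive on all non-null pairs. It is also Borel, because (K1) expresses the set $J=0$ as a countable union of semialgebraic sets. Yet it reverses some strict comparisons made by $H$.

### 6.2 Additive Potentials

**Corollary 4.** *The admissible potentials that satisfy $D(\pi\times\pi')=D(\pi)+D(\pi')$ are exactly*

$$D=cH+\varphi(J),$$

*where $c\ge0$ and $\varphi:\Omega\to\mathbb R$ is additive. The nonnegative ones are exactly the multiples $cH$.*

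**Proof.** All the displayed potentials have the stated properties. Conversely, additivity makes $D$ vanish on null pairs. Let $\pi,\pi'$ be non-null with $J=0$. Applying (4) to their powers shows that $mH(\pi)>nH(\pi')$ implies $mD(\pi)\ge nD(\pi')$. Hence $D=cH$ whenever $J=0$, and comparison with a null pair gives $c\ge0$.

By the realization theorem (Appendix C), each $\omega\in\Omega$ has a pair $\rho$ with $J(\rho)=-\omega$. If $J(\pi)=\omega$, then $D-cH$ vanishes on $\pi\times\rho$, so its value on $\pi$ depends only on $\omega$. This defines the additive map $\varphi$.

Each value of $J$ is attained with arbitrarily small $H$, again by Appendix C. Thus $D\ge0$ implies $\varphi\ge0$, and a nonnegative additive map on a group is zero. ∎

For strictly positive classical distributions, this replaces continuity and the general data-processing inequality in [8] by nonnegativity and Axiom 1.

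## 7. Distance

Theorem 2 leaves a very large supply of potentials. Nevertheless, none of them is a useful distance.

**Theorem 5.** *Suppose that both $D(\pi)$ and $D^*(\pi)=D(\pi^*)$ are admissible. Then $D$ takes the same value on all non-null pairs. In particular, this holds for every symmetric admissible potential.*

**Proof.** Let $\pi$ and $\sigma$ be non-null. The realization theorem provides a pair $\rho$ with

$$J(\rho)=J(\pi),\quad H(\rho)<H(\pi),\qquad J(\rho^*)=J(\sigma^*),\quad H(\rho^*)>H(\sigma^*).$$

By Theorem 1, $\pi\to\rho$ and $\rho^*\to\sigma^*$. Therefore

$$D(\pi)\ \ge\ D(\rho)\ =\ D^*(\rho^*)\ \ge\ D^*(\sigma^*)\ =\ D(\sigma).$$

Exchanging $\pi$ and $\sigma$ gives equality. ∎

The only admissible metrics are therefore multiples of the discrete metric, and no symmetric admissible potential is strict. The triangle inequality played no part. The proof also works over $\mathbb Q$, where $J$ vanishes, so the conclusion does not rest on transcendental numbers.

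### 7.1 Both Axioms Are Needed

Total variation distance obeys Axiom 1. On one fixed table, the expression

$$\|p_X-q_X\|+\|p_Y-q_Y\|+\big\|(p-p_X\times p_Y)-(q-q_X\times q_Y)\big\|$$

is a metric that obeys Axiom 2 strictly. The obstruction arises because subdivision lets the same pair be arranged as a table in many ways.

### 7.2 Arbitrary Measures

The divergence of [1] is defined on unnormalized measures $w=Wp$ and $u=Uq$, with positive totals $W,U\in\mathbb F$. It equals

$$W\,H(p\mid q)+W\log(W/U)-W+U.$$

For measures, decorrelation replaces $w$ by $w_X\times w_Y/W$. Both symmetries conserve the totals, so Theorems 1 and 2 apply separately to each $(W,U)$.

If a potential $D$ on measures is symmetric and obeys the two axioms, then $(p\mid q)\mapsto D(Wp\mid Uq)$ meets the hypothesis of Theorem 5. Hence $D$ can depend only on the two totals and on whether the measures are proportional.

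## 8. Conclusions

### 8.1 Summary

On strictly positive finite distributions, subdivision and decorrelation are governed by two quantities. Information $H$ decreases, the differential $J$ is conserved, and every conversion consistent with these rules and with a strict decrease can be carried out exactly. This classifies the admissible potentials. It also shows that a symmetric one can say only whether two distributions differ.

### 8.2 Commentary

These results do not contradict the uniqueness statement in [1], which has different hypotheses. They show how far the direct-product requirement reaches when it is accompanied by Axiom 1 alone. It determines the ranking up to ties for algebraic sources, and it excludes distance for all sources.

Further assumptions can hide $J$. Joint continuity does so because rational pairs are dense. Permission to discard a factor does so by Appendix B. A foundation that avoids both must allow for the invariant.

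We have not treated zero probabilities or infinite spaces. Erasure takes at most two decorrelations, but the chains in Appendix B can be very long, and we have not determined the shortest ones.

## Appendix A: Erasure Theorem

**Theorem.** *A pair with $J=0$ converts to a null pair using at most two decorrelations.*

**Proof.** We work with the law $\mu$ of $L-1$, which has mean zero. All measures in this proof are finitely supported, with values and weights in $\mathbb F$. Define

$$\tau(\mu)=\sum_m m\otimes\mu(m)\ \in\ \mathbb F\otimes_{\mathbb Q}\mathbb F .$$

This is additive in $\mu$. For a law of mean zero,

$$\tau(\mu)=\sum_m(m\otimes1)\,\Delta\mu(m)\in I .$$

By (K2), its class in $I/I^2$ is $\sum_m m\,d\mu(m)=J$. Thus $J=0$ means that $\tau(\mu)\in I^2$.

### A.1 Hidden Laws

Call a law ***hidden*** if it is the law of $f(X,Y)$, where $X$ and $Y$ are independent finite random variables with probabilities in $\mathbb F$, and

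$$\mathbb E[f\mid X]=\mathbb E[f\mid Y]=0 .$$

A pair can be made null by equivalences and one decorrelation exactly when its law $\mu$ is hidden. We also call a nonnegative measure hidden if it is zero or its normalization is hidden.

**(a) Sums of hidden measures are hidden.** Take independent representations $f_k(X_k,Y_k)$, and an independent selector $K$ with the required weights. Put $X=(K,X_1,X_2,\dots)$, $Y=(Y_1,Y_2,\dots)$ and $f=f_K(X_K,Y_K)$. Both conditional means vanish.

**(b) A nonnegative measure with $\tau=0$ is hidden.** First take a law with mean zero and rational weights. It is the law of $g(Z)$, with $Z$ uniform on some cyclic group. Then $g(X+Y)$, with $X,Y$ independent and uniform, shows that it is hidden. This is the one-time pad.

In general, let $e_1,\dots,e_s$ be a $\mathbb Q$-basis for the span of the weights. Write $\mu=\sum_je_jv_j$, where each $v_j$ is a rational vector indexed by the support. Since

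$$0=\tau(\mu)=\sum_j\Big(\sum_m m\,v_j(m)\Big)\otimes e_j,$$

each $v_j$ has first moment zero.

The set of $z\in\mathbb R^s$ for which $\sum z_jv_j$ is strictly positive is open and contains $e$. It therefore contains a simplex with rational vertices that has $e$ in its interior. The barycentric coordinates of $e$ lie in $\mathbb F$. So $\mu$ is a positive $\mathbb F$-combination of positive rational measures with first moment zero, and (a) applies.

**(c) Products give hidden laws with $\tau\in I^2$.** Let $X,Y$ be independent $\{0,1\}$-valued variables with means $\alpha,\beta\in\mathbb F\cap(0,1)$. The law of $c(X-\alpha)(Y-\beta)$ is hidden. Because

$$(1-\alpha)\otimes\alpha-\alpha\otimes(1-\alpha)=\Delta\alpha,$$

this law has

$$\tau=(c\otimes1)\,\Delta\alpha\,\Delta\beta.\tag{5}$$

### A.2 Exchange Lemma

Let the support of $\mu$ contain $a<0<b$. Let $\nu$ be a nonnegative measure on $(a,b)$ of total mass $|\nu|\le\min\{\mu(a),\mu(b)\}$, and let $\bar\nu$ be its image under $z\mapsto a+b-z$. We claim that one decorrelation converts $\mu$ into

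$$\mu'=\mu-|\nu|(\delta_a+\delta_b)+\nu+\bar\nu,\qquad\text{with}\quad\tau(\mu')=\tau(\mu).\tag{6}$$

The equality of the $\tau$'s follows from $z\otimes w+(a+b-z)\otimes w=a\otimes w+b\otimes w$.

For each $z$ in the support of $\nu$, give $Y$ two outcomes $(z,1)$ and $(z,2)$, each of probability $\nu(z)$. The other outcomes of $Y$ are the values $m$, weighted by $\mu-|\nu|(\delta_a+\delta_b)$, omitting zero weights. Let $X=(X_z)$ consist of independent variables, also independent of $Y$, with values in $\{a,b\}$ and means $\mathbb EX_z=z$. Set

$$f(X,(z,1))=X_z,\qquad f(X,(z,2))=a+b-X_z,\qquad f(X,m)=m .$$

Given any value of $X$, the law of $f$ is $\mu$. Hence $f$ has law $\mu$ and $\mathbb E[f\mid X]=0$. The law of $\mathbb E[f\mid Y]$ is $\mu'$. Decorrelating the ratio $1+f$ proves the claim.

### A.3 End of Proof

Let $\mu$ be non-null with $\tau(\mu)\in I^2$, and choose $a<0<b$ in its support. Every element of $I$ is a sum of terms $(c\otimes1)\Delta\alpha$, so

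$$\tau(\mu)=\sum_{r=1}^R(c_r\otimes1)\,\Delta\alpha_r\,\Delta\beta_r .$$

Choose a rational $t>0$ with $Rt\le\min\{\mu(a),\mu(b)\}$. Choose a positive integer $n$ with $|c_r|/n<\min\{-a,b\}$ for every $r$. Then choose $\alpha_r',\beta_r'\in\mathbb F\cap(0,1)$ with

$$\alpha_r'-n\alpha_r/t\in\mathbb Q,\qquad\beta_r'-\beta_r\in\mathbb Q .$$

Let $\nu_r$ be $t$ times the law in (c) with parameters $c_r/n,\ \alpha_r',\ \beta_r'$. It is supported in $(a,b)$. The map $\Delta$ is $\mathbb Q$-linear and vanishes on $\mathbb Q$, so (5) gives

$$\tau(\nu_r)=(c_r\otimes1)\,\Delta\alpha_r\,\Delta\beta_r .$$

Thus $\nu=\sum_r\nu_r$ is hidden and $\tau(\nu)=\tau(\mu)$.

Use one decorrelation to reach the law $\mu'$ in (6). The measure $\mu'-\nu$ is nonnegative and has $\tau=0$, so it is hidden by (b). By (a), $\mu'$ is hidden, and a second decorrelation makes it null. ∎

### A.4 Two Steps Can Be Necessary

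Let $\mu$ have two values, with weights $\theta$ and $1-\theta$. If $\theta$ is rational, then $\mu$ is hidden by (b).

Conversely, suppose $\mu$ is hidden. Let $B$ be the zero–one matrix recording where $f$ takes its first value, and let $\alpha,\beta$ be the probability vectors of $X,Y$. The vanishing conditional means give $B\beta=\theta\mathbf1$ and $\alpha^{\mathsf T}B=\theta\mathbf1^{\mathsf T}$.

The linear system $B\beta'=t\mathbf1$, $\sum\beta'_j=1$, in the unknowns $(\beta',t)$, has rational coefficients and is solvable. It therefore has a rational solution, and for that solution $t=\alpha^{\mathsf T}B\beta'=\theta$. So $\theta$ is rational. Together with (K1), the erasure theorem and conservation of $J$, this proves the table in Section 5.2.

## Appendix B: Transfer Theorem

**Theorem.** *If $H(\pi)>H(\pi')$, then $\pi\to\pi'\times\rho$ for some pair $\rho$.*

**Proof.** Write $\pi\rightsquigarrow\pi'$ for this conclusion. The relation is transitive by (3), and it includes $\to$. Norms below are $\ell^1$ norms, and $x^n$ denotes an $n$-fold direct product.

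### B.1 Channels

A ***channel*** is a stochastic matrix $K$, with entries in $\mathbb F$, each of whose outputs can occur. We first show that

$$(p\mid q)\rightsquigarrow(Kp\mid Kq).\tag{7}$$

The argument is the usual representation of a channel by independent noise. Put $q(i\mid k)=K_{ki}q_i/(Kq)_k$. Let $X$ have law $Kq$. Independently, let $Y=(Y_k)$ have independent components with laws $q(\cdot\mid k)$, omitting outcomes of probability zero.

Then $Y_X$ has law $q$. The table with ratio $L_{Y_X}$ is therefore equivalent to $(p\mid q)$. Its destination has $X$-margin

$$(Kq)_k\sum_iq(i\mid k)L_i=(Kp)_k .$$

Decorrelation gives (7).

### B.2 Block Lemma

Fix a source $q$ on $N$ atoms, and put $h(x)=H(x\mid q)$ for all real probability vectors $x$.

*Let $C$ be a compact set of probability vectors, let $h(r)<\min_Ch$, and let $\eta>0$. There are $n$ and a channel $T$ on $n$-tuples such that $Tq^n=q^n$ and, for every $x\in C$, each one-site margin of $Tx^n$ is within $\eta$ of $r$.*

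Choose $c$ with $h(r)<c<\min_Ch$. Let $A$ be the set of tuples whose empirical distribution has $h\ge c$. Let $B$ be the set of tuples with empirical distribution $r_n$, where the $r_n$ have denominator $n$ and tend to $r$. The standard bounds for types [19, Section 11.1] give

$$\beta:=q^n(A)\le(n+1)^Ne^{-nc},\qquad q^n(B)\ge(n+1)^{-N}e^{-nh(r_n)} .$$

For large $n$ we have $\beta<q^n(B)$. The uniform distribution $\upsilon$ on $B$ then satisfies $\beta\upsilon\le q^n$.

Let $T$ send inputs in $A$ to $\upsilon$, and all other inputs to $(q^n-\beta\upsilon)/(1-\beta)$. Its entries lie in $\mathbb F$, and $Tq^n=q^n$. Chebyshev's inequality and uniform continuity of $h$ show that $x^n(A)\to1$ uniformly on $C$. Every margin of $\upsilon$ is $r_n$, so the lemma holds for large $n$.

### B.3 Segment Lemma

*Let $p\ne r$ be positive real probability vectors, with $h>h(r)$ on the segment joining them, except at $r$. For each $\varepsilon\in(0,1)$ there is $\varepsilon'>0$ with the following property. Every destination $x$ within $\varepsilon'$ of $p$ satisfies $(x\mid q)\rightsquigarrow(x'\mid q)$ for some destination $x'$ within $\varepsilon$ of $r$.*

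Put $z_\lambda=r+\lambda(p-r)$. Let $C$ be the set of probability vectors within distance $\eta$ of $\{z_\lambda:\varepsilon/4\le\lambda\le1\}$. Choose $0<\eta\le\varepsilon/2$ so small that $\min_Ch>h(r)$. Take $n$ and $T$ from the block lemma, with accuracy $\eta/2$. Choose a rational $\delta>0$ with $2n^2\delta\le\eta/2$, and put $\varepsilon'=\eta/2$.

We adjoin a ***store***, whose atoms are the $n$-tuples together with one extra atom called "off". For a distribution $\sigma$ on tuples, let $\langle\sigma\rangle$ give weight $1-\delta$ to "off" and weights $\delta\sigma$ to the tuples.

The source will always be $q\times\langle q^n\rangle$, and between operations the destination will have the form $x\times\langle\sigma\rangle$. Initially $\sigma=q^n$, so adjoining the store is an equivalence. There are two operations.

* **Processing.** Apply $T$ to the tuples and leave "off" alone. This is allowed by (7). It replaces $\sigma$ by $T\sigma$, which is positive because $Tq^n=q^n$.
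* **Swapping at site $k$.** Unless the store is off, interchange the main coordinate with site $k$. This relabelling preserves the source. Then decorrelate the main coordinate from the store.

A swap replaces $x$ by $(1-\delta)x+\delta\sigma_k$, where $\sigma_k$ is the $k$th margin of $\sigma$. It also replaces site $k$ by an independent variable with the previous law $x$. The joint law of the other sites is unchanged.

A ***sweep*** swaps at sites $1,\dots,n$ in turn. Each swap moves $x$ by at most $2\delta$. After a sweep, $\sigma$ is a product of $n$ recent values of $x$, each within $2n\delta$ of the current one. Hence

$$\|\sigma-x^n\|\le2n^2\delta\le\eta/2.\tag{8}$$

Begin with one sweep, after which $\|x-p\|\le\eta$. Then repeat rounds consisting of processing followed by a sweep. We show that after $j$ rounds

$$\|x-z_\lambda\|\le\eta,\qquad\lambda=(1-\delta)^{nj},\tag{9}$$

up to and including the first round that brings $\lambda$ below $\varepsilon/4$.

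Suppose (9) holds with $\lambda\ge\varepsilon/4$. Then $x\in C$. Channels and marginalization do not increase the norm, so (8) shows that processing puts every margin $\sigma_k$ within $\eta$ of $r$. That margin is unchanged until site $k$ is swapped. The identity

$$(1-\delta)x+\delta\sigma_k-z_{(1-\delta)\lambda}=(1-\delta)(x-z_\lambda)+\delta(\sigma_k-r)$$

then preserves the bound $\eta$ through each swap. This proves (9) for the next round.

Once $\lambda<\varepsilon/4$, we have $\|x-r\|\le\eta+2\lambda<\varepsilon$. The store is left behind as the extra factor, and the lemma follows.

### B.4 A Descending Path

Let $\pi=(p\mid q)$ and $\pi'=(p'\mid q')$. If $\pi'$ is null, then $\pi\cong\pi'\times\pi$ and we are done. Otherwise choose a rational $\theta<1$ so close to 1 that

$$p''=q'+(p'-q')/\theta$$

is positive and $H(p''\mid q')<H(\pi)$.

Put $p_s=q+s(p-q)$ and $p''_t=q'+t(p''-q')$, for $s,t\in[0,1]$. The functions $f(s)=H(p_s\mid q)$ and $g(t)=H(p''_t\mid q')$ are smooth, vanish at 0, and have positive derivatives on $(0,1]$. Fix $0<\kappa<f(1)-g(1)$, and define

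$$s(t)=f^{-1}\big(f(1)-\kappa t-g(t)\big),\qquad\gamma(t)=p_{s(t)}\times p''_t .$$

The argument of $f^{-1}$ stays in a compact subset of $(0,f(1)]$. So $\gamma$ is a continuously differentiable curve of positive vectors, starting at $p\times q'$. Relative to the source $q\times q'$, its information is $f(1)-\kappa t$.

The derivative of $\gamma$ is uniformly continuous, as is the gradient of the information near the curve. Information therefore decreases strictly along every chord of a sufficiently fine partition of $\gamma$.

Apply the segment lemma to these finitely many chords, choosing the tolerances backwards from the last. Starting from $(p\times q'\mid q\times q')\cong\pi$, we reach a destination as close as we wish to $\gamma(1)$. Taking its second margin gives

$$\pi\rightsquigarrow(y\mid q'),\qquad\text{with }y\text{ arbitrarily close to }p''.$$

### B.5 End of Proof

It remains to reach $p'$ exactly. Choose an atom $k$ with $p''_k\ne q'_k$. Writing $\Sigma z$ for the sum of the entries of $z$, define the linear map

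$$Kz=\theta z+(1-\theta)(\Sigma z)\,q'+\frac{z_k-q'_k\,\Sigma z}{y_k-q'_k}\;\theta\,(p''-y).$$

It preserves sums and has entries in $\mathbb F$. The first two terms give a strictly positive matrix, and the third tends to zero as $y\to p''$. So $K$ is a channel when $y$ is close enough to $p''$. Direct substitution gives

$$Kq'=q',\qquad Ky=\theta p''+(1-\theta)q'=p' .$$

By (7), $\pi\rightsquigarrow\pi'$. ∎

## Appendix C: Realization Theorem

**Theorem.** *Given $\omega,\omega^*\in\Omega$, $\varepsilon>0$ and $M<\infty$, there is a pair $\rho$ with*

$$J(\rho)=\omega,\qquad J(\rho^*)=\omega^*,\qquad H(\rho)<\varepsilon,\qquad H(\rho^*)>M .$$

**Proof.** All four quantities add over direct products, so we can build $\rho$ from separate factors.

### C.1 The Reverse Information

For rational $s,t\in(0,1)$, take source $(s,1-s)$ and destination $(st,1-st)$. Both Dehn invariants vanish, and

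$$H(\rho)\le-\log(1-s),\qquad H(\rho^*)\ge s\log(1/t)+\log(1-s).$$

Choosing first $s$ and then $t$ small makes $H(\rho)<\varepsilon/2$ and $H(\rho^*)>M$. Further factors cannot lower the reverse information.

### C.2 The Two Differentials

Write $\omega$ and $\omega^*$ as linear combinations of a common finite list of symbols $dx$. It now suffices to realize $J(\rho)=c\,dx$ and $J(\rho^*)=c^*dx$, with $H(\rho)$ arbitrarily small.

For a large integer $n$, add rational numbers to $\pm nx$ to obtain values $a_\pm\in(\tfrac13,\tfrac12)$ and $b_\pm\in(1,2)$. These satisfy $da_\pm=db_\pm=\pm n\,dx$. Consider, in cyclic order, the four vectors

$$(1,1/b_+),\qquad(1,1/a_+),\qquad-(1,1/b_-),\qquad-(1,1/a_-).$$

Their entries are bounded by 3, and each consecutive determinant exceeds 1. They divide the plane into four convex sectors. By Cramer's rule, $(-c,c^*)$ is therefore a nonnegative combination of them, with coefficients $\lambda_1,\dots,\lambda_4\in\mathbb F$ bounded independently of $n$.

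Give the ratio $L$ the values $b_+,a_+,b_-,a_-$, with weights $\lambda_1/n,\dots,\lambda_4/n$. Their contribution $e$ to $\mathbb E[L-1]$ is $O(1/n)$. Cancel it by putting weight $2|e|$ at $\tfrac12$ if $e>0$, or at $\tfrac32$ if $e<0$. For large $n$ the remaining weight is positive, and we put it at 1.

This defines a law of mean 1. The rational values contribute nothing to (2), so

$$J(\rho)=-\mathbb E[dL]=c\,dx,\qquad J(\rho^*)=\mathbb E[dL/L]=c^*dx .$$

Finally, $H(\rho)=\mathbb E[L\log L]=O(1/n)$. ∎
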